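# Strongly Rayleigh distributions are hard to learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strongly Rayleigh distributions are the standard generalization of determinantal point processes (DPPs) as models of diverse subsets. Like DPPs, they are negatively dependent and can be sampled by rapidly mixing Markov chains. A DPP on $n$ items can also be learned from polynomially many samples. We show that this last property does not generalize. Learning a strongly Rayleigh distribution within total variation distance $0.99$ takes $\exp(\Omega(\sqrt{n/\log n}))$ samples, even with unlimited computation. At any accuracy $\varepsilon=o(1/\sqrt{n\log n})$ it takes $2^{n-o(n)}/\varepsilon^2$ samples, essentially as many as for an arbitrary distribution. We also prove, unconditionally, that some strongly Rayleigh distributions are far from every mixture of DPPs and every probabilistic generating circuit of polynomial size. The main step shows that the uniform distribution on $k$-subsets remains strongly Rayleigh after a suitably correlated random perturbation of relative size of order $1/\sqrt{n\log n}$.

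## 1 Introduction

Models of diverse subsets usually rely on some form of negative dependence, and one of the strongest forms is defined through zeros of polynomials. Let $\mu$ be a distribution on the subsets of $[n]$, write $z^S=\prod_{i\in S}z_i$, and let
$$p_\mu(z)=\sum_{S\subseteq[n]}\mu(S)\,z^S .$$
A polynomial is *stable* if it does not vanish when all its arguments have positive imaginary part. The distribution $\mu$ is *strongly Rayleigh* if $p_\mu$ is stable [7]. We denote this class by $\mathrm{SR}_n$, and its members supported on sets of size $k$ by $\mathrm{SR}_{n,k}$.

The class contains the DPPs with Hermitian kernel, their fixed-size versions and weighted spanning trees. Many guarantees for DPPs hold on the whole class, including negative association [7], concentration [22] and rapid mixing [2, 20]. This paper asks whether learnability is one of them:

> Can every strongly Rayleigh distribution be learned within total variation distance $\varepsilon$ from $\mathrm{poly}(n,1/\varepsilon)$ samples?

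The answer is no. Our general bounds are expressed with
$$h(n,\varepsilon)=\min\Big\{n,\ \frac1\varepsilon\sqrt{\frac n{\log n}}\Big\}.$$
Logarithms are natural. The symbols $c>0$ and $n_0$ denote absolute constants that may differ between statements.

### 1.1 Density estimation

For a class $\mathcal C$, let $N(\mathcal C,\varepsilon)$ be the least number of independent samples from which some estimator returns $\hat\mu$ with $d_{TV}(\hat\mu,\mu)\le\varepsilon$, with probability at least $2/3$, for every $\mu\in\mathcal C$. The estimator may be randomized and computationally unbounded, and $\hat\mu$ need not belong to $\mathcal C$.

Suppose that all members of $\mathcal C$ live on the same $M\ge2$ points. The empirical distribution of $N$ samples has expected error at most $\frac12\sqrt{M/N}$, so Markov's inequality gives
$$N(\mathcal C,\varepsilon)\le 3M/\varepsilon^2. \tag{1}$$

For DPPs one can do much better. Urschel et al. [24] recover the kernel under structural assumptions, and Baraud [3] obtains a rate corresponding to $\tilde O(n^2/\varepsilon^2)$ samples with no assumption on the kernel.

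We know of no earlier superpolynomial lower bound for $\mathrm{SR}_n$. The exponential bound of Gatmiry, Aliakbarpour and Jegelka [13] concerns testing membership in such classes, and its hard alternatives lie outside the class. Large families of matroids [18] give hard instances for the wider class of strongly log-concave distributions. However, the uniform distribution on the bases of a matroid need not be strongly Rayleigh [9].

### 1.2 Compact models

A related question is whether strongly Rayleigh distributions have short descriptions. A *generating circuit* of size $s$ for $\nu$ is a sequence of $s$ nodes whose last node computes $p_\nu$. Each node is a variable $z_i$, an arbitrary real constant, or the sum or product of two earlier nodes. DPPs have generating circuits of polynomial size, and hence so do mixtures of polynomially many DPPs.

Zhang, Juba and Van den Broeck [26] introduced this model and asked whether it represents every strongly Rayleigh distribution efficiently. Bläser [6] answered negatively for exact representation, under a complexity-theoretic conjecture. Our lower bound needs no conjecture and also rules out very coarse approximation.

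### 1.3 Perturbations of stable polynomials

Both questions depend on how much a stable polynomial can be perturbed. Nuij [21] proved that strict hyperbolicity is an open condition.

The closest earlier work is that of Raghavendra, Ryder, Srivastava and Weitz [23]. They perturb an elementary symmetric polynomial in exponentially many directions to obtain lower bounds on semidefinite representations, but their perturbations are exponentially small. Amini and Brändén [1] use refined Laguerre–Turán inequalities to construct a large family of matroids that support stable polynomials. At rank proportional to $n$, those matroids differ from the uniform one on an exponentially small fraction of the sets.

A learner that tolerates an inverse-polynomial error can ignore differences of this size. We need perturbations of inverse-polynomial size in exponentially many directions at once.

Section 2 states the perturbation theorem and its consequences. All proofs are in the appendix.

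## 2 Main results: Stable perturbations

We first work on a ground set $[m]$, which will later be one block of $[n]$. Fix $1\le k\le m/2$. Let $\Omega$ be the family of $k$-subsets of $[m]$, let $M=\binom mk$, and let $u$ be the uniform distribution on $\Omega$. Write $e_j$ for the $j$th elementary symmetric polynomial in $z_1,\dots,z_m$. The admissible perturbations are described by the matrix
$$\Gamma_{ST}=\frac1{1+|S\setminus T|},\qquad S,T\in\Omega .$$

**Lemma 1.** *For all $z\in\mathbb R^m$,*
$$Q(z):=e_k(z)^2-e_{k-1}(z)e_{k+1}(z)=\sum_{S,T\in\Omega}\Gamma_{ST}\,z^Sz^T. \tag{2}$$
*The eigenvalues of $\Gamma$ and their multiplicities are*
$$\lambda_j=\frac{j!\,(m-j+1)!}{(k+1)!\,(m-k+1)!},\qquad d_j=\binom mj\frac{m-2j+1}{m-j+1},\qquad 0\le j\le k .$$
*In particular $\lambda_0>\dots>\lambda_k=1/(k+1)$, and*
$$\frac{\lambda_jd_j}M=\frac{m-2j+1}{(k+1)(m-k+1)}. \tag{3}$$

Identity (2) is the classical expansion of $Q$ in Catalan numbers; see [8, 11] for related uses. The spectrum comes from a standard computation in the Johnson scheme. The polynomial $Q$ measures how much room there is around $e_k$.

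**Lemma 2.** *Let $a\in\mathbb R^\Omega$ satisfy $\big|\sum_Sa_Sz^S\big|\le\frac12\sqrt{Q(z)}$ for all $z\in\mathbb R^m$. Then $|a_S|\le\frac12$ for all $S$, and $\sum_S(1+a_S)z^S$ is stable.*

If $g$ is a centered random vector with covariance $\Gamma$, then $\sum_Sg_Sz^S$ has variance exactly $Q(z)$ at every $z$. Passing from one point to all points costs only a factor of order $\sqrt{m\log m}$, although $g$ may have exponentially many coordinates. Put
$$r=2\lceil m\log m\rceil,\qquad \delta_m=\frac1{20\sqrt r}.$$

**Theorem 1 (Stable perturbations).** *Let $g$ be a random vector in $\mathbb R^\Omega$ with $\sum_Sg_S=0$ and*
$$\mathbb E\langle g,v\rangle^r\le(r\,v^\top\Gamma v)^{r/2}\quad\text{for all }v\in\mathbb R^\Omega. \tag{4}$$
*With probability at least $1-2^{-r}$, for every $\delta\in[0,\delta_m]$ the formula*
$$\mu_{\delta g}(S)=\frac{1+\delta g_S}M,\qquad S\in\Omega,$$
*defines a strongly Rayleigh distribution.*

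Condition (4) holds for every centered Gaussian vector with covariance $\Sigma\preceq\Gamma$, because $(r-1)!!\le r^{r/2}$.

Two choices of $\Sigma$ will be useful. Since $\Gamma\succeq\mathbb I/(k+1)$, we may use white noise with variance of order $1/k$. For $k=m/2$, formula (3) shows that a constant fraction of the trace of $\Gamma$ lies in eigenspaces of exponential dimension. We may therefore also use noise of constant variance that still has exponentially many degrees of freedom.

### 2.1 Metric entropy

Independent draws of the perturbation are far apart, which yields large packings. Below, $\|\Sigma\|$ is the operator norm.

**Proposition 1 (Packing one block).** *Let $\Sigma\neq0$ satisfy $0\preceq\Sigma\preceq\Gamma$ and $\Sigma\mathbf 1=0$, and let all its diagonal entries equal $\sigma^2$. Put $D=M\sigma^2/\|\Sigma\|$. For every $0<\tau\le\delta_m\sigma/8$ there is a finite family $\mathcal P\subseteq\mathrm{SR}_{m,k}$ with $|\mathcal P|\ge\frac12e^{D/8}$ such that:*

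- *$d_{TV}(\mu,\nu)>\tau$ for all distinct $\mu,\nu\in\mathcal P$;*
- *$\mathrm{KL}(\mu\,\|\,u)\le256\,\tau^2$ for all $\mu\in\mathcal P$.*

Taking independent copies on $B$ disjoint blocks preserves stability and multiplies small distances by about $\sqrt B$. With $B\approx n/m$ and $\tau$ of order $\delta_m$, this allows blocks of size proportional to $h(n,\varepsilon)$.

**Theorem 2 (Doubly exponential packing).** *Let $n\ge n_0$ and $0<\varepsilon\le0.99$. There is a finite family $\mathcal F\subseteq\mathrm{SR}_n$ with*
$$\log|\mathcal F|\ge e^{c\,h(n,\varepsilon)}$$
*such that every distribution on the subsets of $[n]$ is within total variation distance $\varepsilon$ of fewer than $300$ members of $\mathcal F$.*

### 2.2 Sample complexity

**Theorem 3 (Sample complexity).** *Let $n\ge n_0$.*

*(i) For every $0<\varepsilon\le0.99$,*
$$N(\mathrm{SR}_n,\varepsilon)\ge e^{c\,h(n,\varepsilon)}.$$

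*(ii) For $1\le k\le n/2$ and $0<\varepsilon\le c/\sqrt{kn\log n}$,*
$$\frac c{\varepsilon^2}\binom nk\le N(\mathrm{SR}_{n,k},\varepsilon)\le\frac3{\varepsilon^2}\binom nk .$$

*(iii) If $\varepsilon_n>0$ and $\varepsilon_n\sqrt{n\log n}\to0$, then $N(\mathrm{SR}_n,\varepsilon_n)=2^{n-o(n)}/\varepsilon_n^2$.*

Part (i) answers the question of the introduction. By part (ii), at inverse-polynomial accuracy the empirical distribution is minimax optimal over $\mathrm{SR}_{n,k}$ up to a constant factor, so the structural assumption saves nothing.

The proof of (i) only counts the bits that the estimator receives. It therefore also applies to adaptive conditional samples, and to queries for probabilities or marginals answered with polynomially many bits.

### 2.3 Generating circuits

Theorem 2 also limits models with real parameters, whatever their magnitude or precision.

**Corollary 1 (No compact approximation).** *Let $n\ge n_0$ and $0<\varepsilon\le0.98$. There is $\mu\in\mathrm{SR}_n$ such that $d_{TV}(\mu,\nu)>\varepsilon$ for every distribution $\nu$ with a generating circuit of size at most $e^{c\,h(n,\varepsilon)}$.*

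In particular, a mixture of DPPs may need $\exp(\Omega(\sqrt{n/\log n}))$ components to come within distance $0.98$ of a strongly Rayleigh distribution. It may need $2^{\Omega(n)}$ components to come within distance $1/\sqrt{n\log n}$.

### 2.4 Distributions with short descriptions

A class described by polynomially many bits has polynomial sample complexity, so one might hope that its strongly Rayleigh members are efficiently learnable. But Theorem 1 uses only one moment of $g$, and so it applies to pseudorandom perturbations as well.

**Theorem 4 (Computational hardness).** *Assume that one-way functions exist. There are classes $\mathcal C_n\subseteq\mathrm{SR}_n$, defined for infinitely many $n$, with the following properties.*

*(i) Each member has a description of $\mathrm{poly}(n)$ bits, from which it can be evaluated in polynomial time and sampled in expected polynomial time.*

*(ii) No polynomial-time algorithm, given samples from an arbitrary $\mu\in\mathcal C_n$, returns with probability at least $2/3$ a Boolean circuit that samples a distribution within total variation distance $1/2$ of $\mu$.*

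The use of pseudorandom functions against the learning of samplers goes back to Kearns et al. [17].

## 3 Conclusions

Unlike DPPs, strongly Rayleigh distributions have neither polynomial sample complexity nor compact approximate representations. Statistical guarantees for learning models of diversity must therefore use more than stability.

Our bounds determine the exponent of the sample complexity when $\varepsilon=o(1/\sqrt{n\log n})$. For constant $\varepsilon$ they leave a gap between $\exp(\Omega(\sqrt{n/\log n}))$ and $O(2^n)$, which we have not closed.

## A Proofs

**Proof of Lemma 1.** Every monomial on either side of (2) has, for some $d$, exactly $k-d$ variables of degree two and $2d$ variables of degree one. Its coefficient in $Q$ is $\binom{2d}d-\binom{2d}{d-1}$. Its coefficient on the right is $\binom{2d}d/(d+1)$. These numbers are equal.

For the spectrum we use the standard decomposition of the Johnson scheme (see [10]). The space $\mathbb R^\Omega$ is the orthogonal sum of permutation-invariant subspaces $V_0,\dots,V_k$ with $\dim V_j=\binom mj-\binom m{j-1}=d_j$. Any matrix whose $(S,T)$ entry depends only on $|S\setminus T|$ acts as a scalar on each $V_j$. The space $V_j$ contains
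$$\chi_j(S)=\prod_{i=1}^j\big(1_{2i-1\in S}-1_{2i\in S}\big).$$

Choose $S\in\Omega$ with $S\cap[2j]=\{1,3,\dots,2j-1\}$, so that $\chi_j(S)=1$. A set $T$ with $\chi_j(T)\ne0$ takes one element from each of the $j$ pairs. Its other $k-j$ elements lie outside $[2j]$, where $k-j$ elements belong to $S$ and $m-k-j$ do not. Hence
$$\sum_Tt^{|S\setminus T|}\chi_j(T)=(1-t)^j\sum_d\binom{k-j}d\binom{m-k-j}dt^d .$$
Integrating over $t\in[0,1]$ gives the eigenvalue of $\Gamma$ on $V_j$:
$$\lambda_j=\sum_d\binom{k-j}d\binom{m-k-j}d\frac{j!\,d!}{(j+d+1)!}
=\frac{j!\,(k-j)!}{(k+1)!}\sum_d\binom{k+1}{k-j-d}\binom{m-k-j}d .$$
The last sum is $\binom{m-j+1}{k-j}$ by Vandermonde's identity, which gives the stated formula. For $j<k$ we have $\lambda_{j+1}/\lambda_j=(j+1)/(m-j+1)<1$. The value of $\lambda_k$ and identity (3) follow by substitution. ∎

**Proof of Lemma 2.** At the indicator vector of $S\in\Omega$ we have $Q=1$, so $|a_S|\le1/2$. Thus $p(z)=\sum_S(1+a_S)z^S$ has positive coefficients.

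We first show that $\psi(t)=p(x+t\mathbf 1)$ has only real roots for every $x\in\mathbb R^m$. As in [23], we compare it with the restriction of $e_k$ to the same line. Suppose that $x$ has distinct coordinates, and let
$$\phi(t)=e_k(x+t\mathbf 1)=\frac1{(m-k)!}\frac{d^{m-k}}{dt^{m-k}}\prod_{i=1}^m(t+x_i).$$
By Rolle's theorem, $\phi$ has $k$ simple real roots, separated by critical points $t_1<\dots<t_{k-1}$. The signs of $\phi$ at $-\infty,t_1,\dots,t_{k-1},+\infty$ alternate.

Since $\phi'(t)=(m-k+1)\,e_{k-1}(x+t\mathbf 1)$, we have $Q(x+t_i\mathbf 1)=\phi(t_i)^2$. The hypothesis gives
$$|\psi(t_i)-\phi(t_i)|\le\tfrac12|\phi(t_i)| .$$
Moreover, $\psi$ has degree $k$ and leading coefficient $p(\mathbf 1)>0$. It therefore has the same alternating signs as $\phi$, and hence $k$ real roots. The leading coefficient does not depend on $x$, so continuity of roots extends the conclusion to all $x\in\mathbb R^m$.

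We now apply Gårding's theorem [12]. It states that if a real homogeneous polynomial $p$ has $p(\mathbf 1)\ne0$, and $t\mapsto p(x+t\mathbf 1)$ has only real roots for all real $x$, then the same is true of $t\mapsto p(x+ty)$ for every $y$ in the connected component of $\{p\neq0\}\subseteq\mathbb R^m$ containing $\mathbf 1$.

Here that component contains the open positive orthant, because $p$ has positive coefficients. Taking $t=\mathrm i$ gives $p(x+\mathrm iy)\neq0$ whenever all $y_i>0$. ∎

**Proof of Theorem 1.** Let $v(z)=(z^S)_{S\in\Omega}$. By Lemma 1, $Q(z)=v(z)^\top\Gamma v(z)$ and $\Gamma\succ0$. In particular, $Q(z)=0$ only if $v(z)=0$. Let $\mathcal B$ be the closure of
$$\big\{v(z)/\sqrt{Q(z)}:\ z\in\mathbb R^m,\ Q(z)>0\big\}.$$
This is a compact subset of the ellipsoid $b^\top\Gamma b=1$.

We bound $Z=\sup_{b\in\mathcal B}|\langle g,b\rangle|$ by interpolating at a subset of maximal determinant. This combines the tensor-power method of Barvinok [4, 5] with the classical construction of an Auerbach basis.

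Every entry of $v(z)^{\otimes r}$ is a monomial of degree at most $r$ in each variable. So the tensors $b^{\otimes r}$, $b\in\mathcal B$, span a space of dimension
$$J\le(r+1)^m\le m^{3m}\le e^{3r/2}.$$
Choose $b_1,\dots,b_J\in\mathcal B$ maximizing the absolute determinant of $b_1^{\otimes r},\dots,b_J^{\otimes r}$ in that space. This choice does not depend on $g$. By Cramer's rule, each $b\in\mathcal B$ satisfies $b^{\otimes r}=\sum_j\alpha_jb_j^{\otimes r}$ with all $|\alpha_j|\le1$.

Take the inner product with $g^{\otimes r}$. Since $r$ is even,
$$Z^r\le\sum_{j=1}^J\langle g,b_j\rangle^r .$$
By (4), $\mathbb EZ^r\le J\,r^{r/2}$. Markov's inequality gives
$$\Pr\big(Z>10\sqrt r\big)\le\big(e^{3/2}/10\big)^r\le2^{-r}.$$

If $Z\le10\sqrt r$ and $\delta\le\delta_m$, then $a=\delta g$ satisfies the hypothesis of Lemma 2. The numbers $\mu_{\delta g}(S)$ are then positive and have a stable generating polynomial. They sum to one because $\sum_Sg_S=0$. ∎

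**Proof of Proposition 1.** Let $g\sim\mathcal N(0,\Sigma)$ and $\delta=8\tau/\sigma\le\delta_m$. Let $\mathcal G$ be the set of vectors $a$ such that $\mu_{\delta a}\in\mathrm{SR}_{m,k}$ and $\|a\|_2^2\le4M\sigma^2$. Theorem 1 and Markov's inequality give
$$\Pr(g\in\mathcal G)\ge1-2^{-r}-\tfrac14\ge\tfrac12 .$$

Fix $a\in\mathbb R^\Omega$. By symmetry of $g$ and the triangle inequality,
$$\mathbb E\|g-a\|_1\ge\mathbb E\|g\|_1=\sqrt{2/\pi}\,M\sigma\ge\tfrac34M\sigma .$$
The function $x\mapsto\|\Sigma^{1/2}x-a\|_1$ is $\sqrt{M\|\Sigma\|}$-Lipschitz for the Euclidean norm. Gaussian concentration therefore yields
$$\Pr\big(\|g-a\|_1\le\tfrac14M\sigma\big)\le\exp\Big(-\frac{(M\sigma/2)^2}{2M\|\Sigma\|}\Big)=e^{-D/8}.$$

Take a maximal subset $\mathcal A\subseteq\mathcal G$ whose pairwise $\ell_1$ distances exceed $M\sigma/4$. It is finite because $\mathcal G$ is bounded. The closed $\ell_1$ balls of radius $M\sigma/4$ around its points cover $\mathcal G$, so $|\mathcal A|\ge\frac12e^{D/8}$.

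Let $\mathcal P=\{\mu_{\delta a}:a\in\mathcal A\}$. For distinct $a,a'\in\mathcal A$,
$$d_{TV}(\mu_{\delta a},\mu_{\delta a'})=\frac\delta{2M}\|a-a'\|_1>\frac{\delta\sigma}8=\tau .$$
Bounding relative entropy by the $\chi^2$ divergence gives $\mathrm{KL}(\mu_{\delta a}\|u)\le\delta^2\|a\|_2^2/M\le256\,\tau^2$. ∎

**A family of covariances.** The next two proofs use the following matrices. Let $m=2k$ and $0\le w<k$. Let $\Pi_j$ be the orthogonal projector on $V_j$, and put
$$\Sigma_w=\sum_{j=k-w}^k\lambda_j\Pi_j .$$
Then $0\preceq\Sigma_w\preceq\Gamma$, $\Sigma_w\mathbf 1=0$ and $\|\Sigma_w\|=\lambda_{k-w}$. The diagonal is constant by permutation invariance. By (3), its entries equal $\sum_{i=0}^w(2i+1)/(k+1)^2$. The parameters of Proposition 1 are therefore
$$\sigma=\frac{w+1}{k+1},\qquad D=\frac{\operatorname{Tr}\Sigma_w}{\lambda_{k-w}}\ge d_{k-w}=\binom{2k}{k-w}\frac{2w+1}{k+w+1}. \tag{5}$$

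**Proof of Theorem 2.** Write $h=h(n,\varepsilon)$. Since $h\ge\sqrt{n/\log n}$, it is large when $n\ge n_0$. Set
$$\ell=\Big\lfloor\frac h{4\cdot10^5}\Big\rfloor,\qquad m=4\ell,\qquad k=2\ell,\qquad w=\ell .$$
By (5), $\sigma\ge1/2$ and $D\ge\frac23\binom{4\ell}\ell\ge\frac23\,4^\ell$. Let $\mathcal P$ be the family given by Proposition 1 for $\Sigma_w$ and $\tau=\delta_m/16$.

Place $B=\lfloor n/m\rfloor$ disjoint blocks of size $m$ in $[n]$. The remaining items are never selected. Define
$$\mathcal F=\{\mu^{\otimes B}:\mu\in\mathcal P\}.$$
Products of stable polynomials are stable, so $\mathcal F\subseteq\mathrm{SR}_n$. Also $\log|\mathcal F|\ge4^\ell/12-1\ge e^{ch}$. From $B\ge n/(2m)$ and $r\le4m\log n$ we obtain
$$\sqrt B\,\tau=\frac{\sqrt B}{320\sqrt r}\ge\frac1{1000\,m}\sqrt{\frac n{\log n}}\ge\frac{\varepsilon h}{1000\,m}\ge100\,\varepsilon. \tag{6}$$

*Case $\varepsilon<1/14$.* We claim that distinct $\mu,\nu\in\mathcal P$ satisfy
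$$d_{TV}(\mu^{\otimes B},\nu^{\otimes B})\ge\tfrac17\min\{1,\sqrt B\,\tau\}. \tag{7}$$
Inequalities of this form are known [19], and we include a short proof.

Choose an event $A$ with $2\beta:=\mu(A)-\nu(A)>\tau$. Map the outcome $S$ of each block, independently, to a random sign with conditional mean $1_A(S)-(\mu(A)+\nu(A))/2$. This gives independent signs $Y_1,\dots,Y_B$, with mean $\beta$ under $\mu^{\otimes B}$ and mean $-\beta$ under $\nu^{\otimes B}$.

Put $t=\min\{B^{-1/2},(B\beta)^{-1}\}$ and $y=B\beta t=\min\{\sqrt B\beta,1\}$. The statistic $\sin\big(\arctan(t)\sum_bY_b\big)$ takes values in $[-1,1]$. Its expectations under the two distributions are $\pm\rho$, where
$$\rho=(1+t^2)^{-B/2}\operatorname{Im}\big[(1+\mathrm i\beta t)^B\big]\ge e^{-1/2}\sin\big(B\arctan(\beta t)\big)\ge e^{-1/2}\,\frac y2 .$$
Here we used $\pi y/4\le B\arctan(\beta t)\le y\le1$ and $\sin x\ge2x/\pi$ on $[0,1]$. The total variation distance is at least $\rho$, and $y\ge\frac12\min\{1,\sqrt B\tau\}$. This proves (7).

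By (6) and (7), distinct members of $\mathcal F$ are more than $2\varepsilon$ apart. A ball of radius $\varepsilon$ thus contains at most one of them.

*Case $1/14\le\varepsilon\le0.99$.* Now (6) gives $B\tau^2\ge50$. Take any $300$ distinct members $P_i=\mu_i^{\otimes B}$ of $\mathcal F$. For $i<j$, choose an event $A$ with $\mu_i(A)-\mu_j(A)>\tau$. Let $E_{ij}$ be the event that the fraction of blocks falling in $A$ exceeds $(\mu_i(A)+\mu_j(A))/2$, and let $E_{ji}$ be its complement. Hoeffding's inequality gives
$$P_i(E_{ij})\ge1-e^{-B\tau^2/2}\ge1-e^{-25}\qquad\text{for all }i\ne j .$$

The events $E_i=\bigcap_{j\neq i}E_{ij}$ are disjoint. So any distribution $\nu$ has $\nu(E_i)\le1/300$ for some $i$, and then
$$d_{TV}(P_i,\nu)\ge1-300\,e^{-25}-\tfrac1{300}>0.99 .$$
No ball of radius $\varepsilon$ contains all of the $P_i$. ∎

**Proof of Theorem 3.** (i) Draw the target uniformly from the family $\mathcal F$ of Theorem 2. Once its internal randomness is fixed, an estimator with $N$ samples has at most $2^{nN}$ possible outputs. Each output is within $\varepsilon$ of fewer than $300$ members of $\mathcal F$. The success probability is thus at most $300\cdot2^{nN}/|\mathcal F|$.

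If this probability is at least $2/3$, then
$$N\ge\frac{e^{c\,h(n,\varepsilon)}-\log450}{n\log2}.$$
Since $h(n,\varepsilon)\ge\sqrt{n/\log n}$, the claim follows after decreasing $c$ and increasing $n_0$.

The upper bounds in (ii) and (iii) are instances of (1). For the lower bounds, let $\Sigma$ be as in Proposition 1, with $D\ge28$ and $\varepsilon\le\delta_m\sigma/16$, and take $\tau=2\varepsilon$. An estimate within $\varepsilon$ of a member of $\mathcal P$ identifies that member. Fano's inequality gives
$$\tfrac23\big(D/8-\log2\big)\le\tfrac23\log|\mathcal P|\le1024\,\varepsilon^2N+\log2 .$$
Therefore
$$N\ge\frac D{25000\,\varepsilon^2}. \tag{8}$$

(ii) Take $m=n$ and $\Sigma=(\mathbb I-\mathbf 1\mathbf 1^\top/M)/(k+1)$. Lemma 1 shows that $\Sigma\preceq\Gamma$. Here $\sigma^2\ge1/(4k)$ and $D=M-1\ge n-1$. The condition $\varepsilon\le\delta_n\sigma/16$ holds when $\varepsilon\le c/\sqrt{kn\log n}$, and (8) gives the claim.

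(iii) Take $k=\lfloor n/2\rfloor$, $m=2k$ and $\Sigma=\Sigma_w$, where $w=\lfloor16(k+1)\varepsilon_n/\delta_m\rfloor$. The assumption on $\varepsilon_n$ gives $w=o(n)$. By (5), $\varepsilon_n\le\delta_m\sigma/16$ and
$$D\ge\frac1n\binom{2k}{k-w}=2^{n-o(n)}.$$
Again (8) applies. ∎

**Proof of Corollary 1.** We may assume $\varepsilon\ge2^{-n}$, since raising a smaller $\varepsilon$ to $2^{-n}$ does not change $h(n,\varepsilon)$. Consider circuits with $s\le e^n$ nodes, padding smaller circuits if necessary.

If the values of the constants are left unspecified, there are at most $(n+1+2s^2)^s$ circuit structures. For each structure, the coefficient of $z^S$ in the output is a polynomial $q_S(\theta)$ of degree at most $2^s$ in the vector $\theta\in\mathbb R^s$ of constants.

We use Warren's theorem [25] in the form given in [14]: $L\ge s$ real polynomials of degree at most $\Delta$ in $s$ variables realize at most $(8e\Delta L/s)^s$ sign patterns in $\{-,0,+\}^L$. Apply it to the polynomials
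$$q_S(\theta)-j/R,\qquad S\subseteq[n],\quad 0\le j\le R,\quad R=100\cdot4^n .$$

Two distributions with the same structure and the same sign pattern differ by at most $1/R$ on each set. They are therefore within $\varepsilon/100$ in total variation. It follows that the distributions with circuits of size at most $s$ are covered by $\exp(O(s^2+sn))$ balls of radius $\varepsilon/100$.

Apply Theorem 2 with radius $1.01\varepsilon\le0.99$, and note that $h(n,1.01\varepsilon)\ge h(n,\varepsilon)/2$. At most $300\exp(O(s^2+sn))$ members of $\mathcal F$ are within $\varepsilon$ of a distribution with such a circuit. This is fewer than $|\mathcal F|$ when $s\le e^{c\,h(n,\varepsilon)}$, for $c$ small enough and $n\ge n_0$. ∎

**Proof of Theorem 4.** One-way functions imply a family of pseudorandom functions $f_\kappa:\{0,1\}^m\to\{\pm1\}$ [15, 16]. These have keys of polynomial length and are computable in polynomial time. For a random key, no polynomial-time oracle algorithm distinguishes $f_\kappa$ from a uniformly random function with non-negligible advantage.

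*The class.* Let $m=2k$, and let $\eta$ be the largest power of $1/2$ not exceeding $\delta_m/\sqrt{2k+2}$. Put $B=64/\eta^2$ and $n=mB$, both polynomial in $m$. Identify sets with their indicator vectors. For a function $F:\{0,1\}^m\to\{\pm1\}$ and $S\in\Omega$, define
$$\xi_S=\begin{cases}F(S)&\text{if }1\in S,\\-F([m]\setminus S)&\text{if }1\notin S,\end{cases}\qquad \mu_F(S)=\frac{1+\eta\,\xi_S}M .$$
To sample from $\mu_F$, draw $S$ uniformly from $\Omega$. Return $S$ with probability $(1+\eta\xi_S)/2$, and its complement otherwise.

Let $H$ be drawn from a standard family of $r$-wise independent uniform sign functions. For instance, take one bit of a random polynomial of degree less than $r$ over $\mathbb F_{2^m}$. Put $F=f_\kappa H$.

For each fixed key, the values of $F$ are $r$-wise independent uniform signs. The $r$th moment of a linear form in them is the same as for independent signs, so
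$$\mathbb E\langle\xi,v\rangle^r\le\Big(r\sum_{S\ni1}(v_S-v_{[m]\setminus S})^2\Big)^{r/2}\le\big(2r\|v\|_2^2\big)^{r/2}.$$
Since $\Gamma\succeq\mathbb I/(k+1)$, the vector $g=\xi/\sqrt{2k+2}$ satisfies (4). By Theorem 1, $\mu_F$ is strongly Rayleigh with probability at least $1-2^{-r}$ over $H$.

Let $\mathcal C_n$ consist of the strongly Rayleigh distributions of the form $\mu_F^{\otimes B}$ with $F=f_\kappa H$. Property (i) holds by construction.

*The distinguisher.* Suppose that a learner as in (ii) runs in time $T=\mathrm{poly}(n)$, where $T\ge n$. Given an oracle $f$, draw $H$ and put $F=fH$. Run the learner for $T$ steps on samples from $\mu_F^{\otimes B}$, which can be simulated in polynomial time with negligible error. Reject if the learner does not return a circuit.

Otherwise, draw $8T$ samples from the circuit and examine them in order. Keep a sample $(S_1,\dots,S_B)$ if it lies in $\Omega^B$ and meets two conditions:

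1. $\sum_b\xi_{S_b}\ge B\eta/2$.
2. The pairs $\{S_b,[m]\setminus S_b\}$ are distinct from each other and from the pairs of all samples kept so far.

Accept if at least $T$ samples are kept.

*Pseudorandom $f$.* With probability at least $2/3-o(1)$, the circuit samples a distribution within distance $1/2$ of $\mu_F^{\otimes B}$. Under $\mu_F$ the sign $\xi_S$ has mean $\eta$. By Hoeffding's inequality, a sample from $\mu_F^{\otimes B}$ violates condition 1 with probability at most $e^{-B\eta^2/8}=e^{-8}$. It violates condition 2 with probability $O(TB^2/M)=o(1)$.

Each draw from the circuit is therefore kept with conditional probability at least $1/2-e^{-8}-o(1)\ge1/4$. The distinguisher accepts with probability at least $2/3-o(1)$.

*Uniformly random $f$.* Now $F$ is uniformly random. Fix the random bits used for the $8T$ draws, which are independent of $F$. Consider a fixed circuit and a fixed choice of $T$ of its draws that lie in $\Omega^B$ and whose pairs are all distinct. The corresponding $TB$ signs are independent and uniform. So all $T$ draws satisfy condition 1 with probability at most $e^{-8T}$.

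There are at most $2^{T+1}$ possible circuits and $2^{8T}$ choices of draws. By a union bound, the acceptance probability is at most $2^{9T+1}e^{-8T}=o(1)$.

The gap between the two cases contradicts pseudorandomness. ∎
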